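# Failure in AI Retraining Dynamics Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI system is retrained greedily on feedback from users who adapt their prompts to it and whose intents it cannot see. In a recent stylized model with aligned incentives, this process can miss the optimal Nash equilibrium and can end up worse than it started. We ask whether the process always settles, and whether one can tell which games fail.

Both answers are negative, because retraining in this model can carry out any computation. For every two-counter machine we construct an open set of games in which, given enough initial data, the dynamics simulate the machine's entire run with high probability, despite noisy rewards. This yields a third failure mode, in which time-averaged utility swings forever between almost all and almost none of the optimum. Moreover, for games of one fixed (large) size, no algorithm distinguishes those that reach an optimal Nash equilibrium from those that lose 99% of their initial utility. No finite system of polynomial inequalities separates success from deterioration, even up to a set of measure zero.

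## 1. Introduction

The data on which a deployed model is retrained comes from people who have learned how to use it. They pick whichever prompt serves their purpose best, and the designer sees prompts and rewards but not purposes. Each update therefore changes which users stand behind each prompt.

The paper [1] models this loop for a greedy designer who shares the users' utility. It finds two failure modes: *optimization failure*, in which utility stays below the optimum, and *model deterioration*, in which it converges to less than its initial value. It gives sufficient conditions for each, including eleven linear inequalities that force deterioration in a small game. It does not settle whether a limit always exists, or which games fail.

There are reasons to expect good answers. Fictitious play converges in games with identical interests [13], and greedy learning in structured bandits has a sharp characterization of success and failure [16]. We show that neither phenomenon survives the prompt interface.

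- **Universality (Theorem 2).** Every two-counter machine is simulated, with high probability, on an open set of games with sufficiently much initial data.
- **Perpetual oscillation (Theorem 3).** On an open set of such games, even the time-averaged utility has no limit.
- **No characterization (Theorems 4 and 5).** At one fixed game size, success cannot be separated from deterioration by an algorithm or by polynomial inequalities.
- **Late collapse (Theorem 6).** Utility can stay nearly optimal for longer than any computable bound and then collapse.

The main difficulty is robustness. A simulation that needs exact parameters says little about a learning process, and here exact parameters are unavailable: the rates that drive the dynamics depend on random, drifting estimates. We store each counter as a ratio of two quantities that pass through the same unknown rates, so that the rates cancel.

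**RELATED WORK: greedy learning and retraining.** Greedy bandit algorithms can fail by abandoning a good arm [7], and [16] characterizes when this happens for finite reward structures. There, each arm has a fixed reward distribution. Here it depends on the answers at the other prompts. In performative prediction [14], retraining by several agents can be chaotic [15], and [2] studies the complexity of finding stable points. For common-payoff games with hidden preferences, [3] designs algorithms with $(1-1/e)$-approximate regret guarantees. We study the greedy dynamics of [1] without modification.

**Computation in dynamical systems.** The closest result for learning in games is the Turing completeness of replicator dynamics [4], which concerns a deterministic flow in general matrix games. Undecidability is classical for systems with piecewise-constant derivatives [6], hybrid automata [9] and queueing systems [8]. We borrow from [9] the use of stoppable clocks and of counters stored as exponents. Noise of constant size often destroys such simulations [5, 11], though some forms of robustness preserve undecidability [10]. In our setting the accumulating data makes the relative noise summable, and the cancellation handles the parameter errors, which never vanish.

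## 2. Model and Preliminaries

**The game.** We use the model of [1]. There are intents $I$, answers $A$, prompts $[K]$ and mean rewards $\mu\in[0,1]^{I\times A}$. A prompting policy $\pi_H:I\to[K]$ and an answer policy $\pi_D:[K]\to A$ have the common utility
$$u(\pi_H,\pi_D)=\sum_{i\in I}\mu_{i,\pi_D(\pi_H(i))}.$$
Its maximum is $u^*$, and its maximizers are the optimal Nash equilibria.

**Rewards.** Each sample of $(i,a)$ is an independent draw in $[0,1]$ with mean $\mu_{i,a}$. This covers both Bernoulli and deterministic rewards.

**Learning dynamics.** Fix a surjective initial prompting policy $\pi_H^0$. For each prompt $p$ and answer $a$, the designer starts with $n_0$ samples of $(i,a)$ from every intent $i$ with $\pi_H^0(i)=p$. The estimate $\hat\mu_{p,a}$ is the average of all samples recorded for $(p,a)$. In each round:

1. Each prompt deploys an answer with the highest estimate.
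2. Each intent chooses a prompt whose answer has the highest mean for it.
3. Each intent contributes one sample to the prompt–answer pair it chose.

Ties are broken by any rule, which may depend on the past.

**Failure modes.** Let $\bar u_T$ be the average utility over the first $T$ rounds. Let $u_0$ be the utility of $\pi_H^0$ with the first answer policy. The event `FAIL` is $\limsup_T\bar u_T<u^*$. *Deterioration* means that $\lim_T\bar u_T$ exists and is less than $u_0$.

**Counter machines.** A *machine* is a finite program with two nonnegative integer counters and a one-bit display. A line may increment a counter, branch on whether a counter is positive (decrementing it if so), set the display, accept, or reject. On input $x$, the counters start at $(x,0)$ and the display at 1.

Two-counter machines simulate Turing machines under a computable encoding of inputs [12]. Hence there is a fixed machine $U$, which never changes its display, whose accepted and rejected inputs are *recursively inseparable*: no decidable set contains all of the former and none of the latter.

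## 3. Universality

Fix a rational $\varepsilon\in(0,1/2)$.

**Definition 1** A round is *high* if its utility is at least $(1-\varepsilon)u^*$, and *low* if its utility is at most $\varepsilon u_0$. High rounds *match* display value 1, and low rounds match display value 0.

**Theorem 2 (Universality)** *From a machine $M$ with $L$ lines and an input $x$, one can compute $I,A,K,\pi_H^0$, a rational matrix $\bar\mu$, a radius $\rho$ and an integer $\bar n$, with*
$$K,|A|=O(L),\qquad |I|=O(L/\varepsilon),\qquad \rho=\Omega\big(4^{-x}\varepsilon^2/|I|^2\big),$$
*such that the box $\{\mu:\|\mu-\bar\mu\|_\infty\le\rho\}$ lies in $(0,1)^{I\times A}$. For every $\mu$ in this box and every $n_0\ge\bar n$, the following hold together with probability at least $1-1/n_0$, and surely if rewards are deterministic.*

- *(a) $u_0\ge(1-\varepsilon)u^*$.*
- *(b) If $M$ accepts, then from some round on the play is an optimal Nash equilibrium.*
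- *(c) If $M$ rejects, then from some round on the answer policy is constant and every round is low.*
- *(d) If $M$ never halts, the answer policy changes infinitely often.*
- *(e) There are rounds $0=T_0<T_1<\cdots$, with one $T_k\ge2^k$ for each non-halting step $k$ of $M$. At least a $1-\varepsilon$ fraction of the first $T_k$ rounds match the display after step $k$. If that step leaves the display unchanged, all rounds in $(T_{k-1},T_k]$ match it.*

*Moreover, $I,A,K,\pi_H^0$ do not depend on $x$, while $\bar\mu$ is affine in $4^{-x}$ and $\rho$ is proportional to $4^{-x}$.*

**Proof [Proof Sketch]** Give each prompt two competitive answers. The deployed one has a *surplus*: its total reward in excess of the other's estimate. Satisfied users raise the surplus and dissatisfied users drain it. When it runs out, the other answer takes over. A user visits a prompt only if certain better answers are absent, which lets one prompt control another. This gives a clock and a finite memory.

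A prompt that nobody uses keeps its surplus exactly. Draining one prompt while filling another transfers surplus, multiplied by a gain that is known only approximately. Errors in these gains would compound if we stored counters as absolute amounts.

We therefore circulate three amounts around one ring of prompts. Each lap multiplies all three by the same unknown factor, close to 4. The finite memory may multiply any of them by a second unknown factor $\beta\approx4$. The counters are the base-$\beta$ logarithms of their ratios, and a zero test only has to distinguish a ratio near 1 from a ratio near 4 or more. All amounts grow geometrically, so the remaining errors are summable over the infinite run. Appendices A and B give the full proof. ■

## 4. Unpredictable Failures

**Perpetual Oscillation.** The first consequence is that retraining need not settle, even on average.

**Theorem 3** *For every $\varepsilon>0$ there is a nonempty open set of games, with $K$ and $|A|$ absolute constants, such that for all large $n_0$, with probability at least $1-1/n_0$,*
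$$\liminf_T\bar u_T\le\varepsilon u^*\qquad\text{and}\qquad\limsup_T\bar u_T\ge(1-\varepsilon)u^*.$$

**Proof** Apply Theorem 2(e), with a parameter at most $\varepsilon/2$, to the machine that alternates its display forever. ■

**Undecidability.** Fix a tie-breaking rule. Say that an instance *succeeds* if, with probability at least $1-\varepsilon$, play is an optimal Nash equilibrium from some round on. Say that it *collapses* if, with probability at least $1-\varepsilon$, $\bar u_T$ converges to at most $\varepsilon u_0$. A *standard game* is one with the sizes and initial prompting policy that Theorem 2 assigns to $U$.

**Theorem 4** *No algorithm halts on every standard game with rational $\mu$ and given $n_0$, answers "yes" on those that succeed, and answers "no" on those that collapse. No algorithm approximates $\mathbb P[\texttt{FAIL}]$ on these games within an additive constant below $1/2$.*

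*For games of unrestricted size, the first statement holds even if correctness is required only when all games within distance $c\,\varepsilon^2/|I|^2$ succeed, or all collapse. Here $c>0$ is an absolute constant.*

**Proof** Given $x$, apply Theorem 2 to $(U,x)$, and take $\mu=\bar\mu$ and $n_0\ge\max(\bar n,1/\varepsilon)$. If $U$ accepts, the instance succeeds and $\mathbb P[\texttt{FAIL}]\le1/n_0$. If $U$ rejects, it collapses and $\mathbb P[\texttt{FAIL}]\ge1-1/n_0$. With $n_0$ large enough, either algorithm would separate accepted from rejected inputs.

For the last claim, use input 0 and the machine that makes $x$ increments and then runs $U$. ■

**No Description by Inequalities.** One might hope for a simple criterion once the initial data is plentiful and exceptional games are ignored. Call $\mu$ *good* if $\mathbb P[\texttt{FAIL}]\to0$ as $n_0\to\infty$, and *bad* if the probability of deterioration tends to 1. A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities with real coefficients.

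**Theorem 5** *Among standard games, no semialgebraic set contains almost every good $\mu$ and almost no bad $\mu$.*

**Proof** Suppose $Z$ is such a set. The boxes for $U$ are $\mathcal B(4^{-x})$, for a semialgebraic family $\mathcal B(y)$. By the Tarski–Seidenberg theorem,
$$Y=\{y>0:\ \mathcal B(y)\setminus Z\text{ has empty interior}\}$$
is a finite union of points and intervals.

If $U$ accepts $x$, then $\mathcal B(4^{-x})\setminus Z$ is null, so $4^{-x}\in Y$. If $U$ rejects $x$, this set is semialgebraic and has positive measure. It therefore has an interior point, and $4^{-x}\notin Y$. By inseparability, both cases occur infinitely often, contradicting the form of $Y$. ■

**Late Collapse.** A long record of good performance gives no guarantee either.

**Theorem 6** *For every computable $f:\mathbb N\to\mathbb N$ there is a standard game that collapses although, with probability at least $1-\varepsilon$, its first $f(N)$ rounds are all high. Here $N$ is the bit length of $(\mu,n_0)$.*

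**Proof** The instance built from $x$ in Theorem 4 has computable length $N(x)$. The set of rejected inputs is undecidable, so $U$ rejects some $x$ only after more than $f(N(x))+1$ steps. Apply Theorem 2(c) and (e). ■

**Scope.** These are worst-case results. The standard size and $\bar n$ are large, and one intent carries most of the utility. The proof uses both that the designer keeps all past data and that it never explores. It leaves open what happens with very few prompts.

# APPENDICES

## Appendix A. The Construction

We first turn the machine into a loop of simple instructions, and then turn the loop into a game.

### A.1. The Loop

A *latch* stores a bit. A *tank* is either empty (value 0) or full (value 1), and a full tank holds a positive amount. There are two kinds of instruction.

- An *assignment* sets a latch to a constant.
- A *pour* has one or two full *sources* and at most two empty *targets*. The sources drain at equal rates until one is empty. Each target receives $g$ times the amount drained from that source, where $g$ is the target's *gain*.

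An instruction takes effect only if its *guard* holds. A guard is a possibly empty conjunction of conditions "latch $=c$" and "tank $=1$". It never mentions a latch or tank on which the instruction acts, nor the three special latches `out`, `prize` and `run`.

There are six tanks, $Q_1,\dots,Q_4,E,F$. Initially $Q_3$ holds $4^x$, $Q_2$ and $Q_1$ hold 1, and the others are empty. Also `out` = `run` = 1 and `prize` = `boost` = `test` = 0. One *pass* of the loop is as follows, with gains in parentheses.

> 1. Pour $Q_3$ into $Q_4$ (1) and $E$ (1).
> 2. Pour $Q_2$ into $Q_3$ (1) and $F$ (2).
> 3. Pour $Q_1$ into $Q_2$ (1).
> 4. If `boost` = 0, pour $Q_4$ into $Q_1$ (4).
> 5. If `boost` = 1, pour $Q_4$ into $Q_1$ (16).
> 6. Pour $E$ and $F$, with no target.
> 7. Set `test` := 0. If $E=1$, set `test` := 1.
> 8. If `test` = 1, pour $E$ with no target. If `test` = 0, pour $F$ with no target.
> 9. Run the control block described below.

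**Counters.** Call the amounts initially in $Q_3,Q_2,Q_1$ *items* $0,1,2$. Three passes form a *lap*. In one lap, each item goes once through each of lines 1, 2 and 3, and once through line 4 or 5. It then is back in its original tank.

An item is *boosted* when it takes line 5. Let $e_r$ count the boosts of item $r$, with $x$ added to $e_0$. After $k$ laps, item $r$ has size $4^{k+e_r}$. The counters are
$$v_1=e_0-e_1,\qquad v_2=e_1-e_2.$$
Boosting the items $\{0\}$ or $\{1,2\}$ increments or decrements $v_1$. Boosting $\{0,1\}$ or $\{2\}$ does the same for $v_2$.

Suppose $v_1,v_2\ge0$ at the start of a lap. In its three passes, the ratio of $E$ to $F$ before line 6 is $4^{v_1}/2$, then $4^{v_2}/2$, then at most $1/8$. So in the first two passes, `test` reports whether $v_1>0$ and whether $v_2>0$.

**Control.** An automaton with $O(L)$ states simulates each step of $M$ in two laps. The first lap has no boosts and reads the tests. The second updates the counters. At the end of the sixth pass:

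- a display step assigns the displayed bit to `out`;
- acceptance executes `out` := 1 and then `prize` := 1;
- rejection executes `out` := 0 and then `run` := 0.

We call `prize` := 1 and `run` := 0 the *halting assignments*.

The control block stores the automaton's current and next state using two latches per state. It clears the next-state latches, sets one of them according to the current state and `test`, and copies them to the current-state latches. It then makes the new state's assignments to `boost` and the special latches. This takes $O(L)$ guarded assignments.

Pad the loop to an even number $P=O(L)$ of instructions. We call its execution the *ideal run*. Instructions in this run are numbered $j=0,1,\dots$, including those whose guard fails.

### A.2. The Game

**Prompts and answers.** Add $P/2$ *clock bits*, initially 0. Clock state $j+1$ arises from state $j$ by flipping bit $j\bmod(P/2)$. This standard Johnson counter cycles through $P$ distinct states, one for each instruction of the loop.

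Latches, tanks and clock bits are collectively *switches*. Each switch $p$ is a prompt with two answers of its own, $p^0$ and $p^1$. It has value $c$ when it deploys $p^c$. Two further prompts, the *sinks*, have their own answers $w_1$ and $w_2$.

**Constants.** Let $q=\lceil5/\varepsilon\rceil$. The number of intents below depends only on $q$ and the loop. Put
$$\nu=\frac1{200q},\qquad \kappa=\frac{\nu}{400|I|},\qquad \xi=\frac{4^{-x}\kappa}{10^5},\qquad B=20|I|,\qquad R=2qB.$$
We specify *scores* $R\bar\mu_{i,a}$ and set $\rho=\xi/R$. Every unspecified score is 1.

**Intents.**

- Two *keepers* hold the sinks in place. Keeper $k$ starts at sink $k$ and scores $w_k$ at $B$.
- One *customer* starts at `out`. It scores $\texttt{out}^1$ at $qB$ and $\texttt{out}^0$ at $B$.
- Two *anchors* start at each switch $p$ and set its initial estimates. The $k$-th scores $w_k$ at 12. If $p\ne\texttt{out}$ has initial value $c$, both score $p^c$ at $10+m_p$ and $p^{1-c}$ at 10. Here $m_{Q_3}=\kappa/2$, $m_{Q_1}=m_{Q_2}=4^{-x}\kappa/2$, and otherwise $m_p=1/2$.
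- Each switch $p\ne\texttt{out}$ has a *resident*. It scores $p^0$ at 11. It also scores $p^1$ at 11, unless $p$ is a tank or `prize`.
- A *worker* has a guard and a designated answer, its *job*. For each condition $p=c$ in its guard, it scores $p^{1-c}$ at $10+20\kappa$. Its score for the job is given in the table below.

All residents and workers start at sink 1. They score $w_1$ at 2 and $\texttt{prize}^1$ at 12.

For each $0\le j<P$, let $\Gamma_j$ be the guard of instruction $j$ together with the conditions that the clock is in state $j$. Create the following workers.

| Purpose | Guard | Job | Score |
|---|---|---|---|
| Leave clock state $j$ by flipping bit $p$ from $c$ | other clock bits as in state $j$, and `run` = 1 | $p^c$ | $9-\nu$ |
| Assignment $p:=c$ ($12q$ copies if $p=\texttt{out}$) | $\Gamma_j$ | $p^{1-c}$ | $7$ |
| Open a target $Y$ | $\Gamma_j$ | $Y^0$ | $7$ |
| Fill a target $Y$ with gain $g$ | $\Gamma_j$, and the pour's other tanks equal 1 | $Y^1$ | $10+g\kappa$ |
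| Drain a source $X$ | $\Gamma_j$, and the pour's other tanks equal 1 | $X^1$ | $10-\kappa$ |

The sizes, the radius and the dependence on $x$ are as stated in Theorem 2.

**Best responses.** Suppose every prompt deploys one of its own answers. Then keepers and anchors choose sinks, and the customer chooses `out`. If `prize` = 1, all residents and workers choose `prize`. Otherwise:

- A resident chooses its switch, or sink 1 if its switch is a full tank.
- A worker whose guard fails *waits* at a switch that violates the guard.
- A worker whose guard holds *works* at its job if that answer is deployed, and otherwise chooses sink 1.

These comparisons have score margins of at least $4\kappa>2\xi$, so they hold throughout the box. It will not matter at which violating switch a worker waits.

No guard contains "tank $=0$", so **nobody waits at a full tank**. A full tank receives samples only when it belongs to the current pour, that pour's guard holds, and all of the pour's tanks have value 1. We call such a round a *working round*.

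## Appendix B. Proofs

Multiply all rewards by $R$, so that true means are within $\xi$ of the scores. Regard the initial data as $n_0$ rounds, so that time starts at $t_0=n_0$.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ below are computable from $(M,x,\varepsilon)$. They do not depend on $n_0$, on time, or on the choice of $\mu$ in the box. We impose finitely many computable lower bounds on $n_0$, and $\bar n$ is their maximum.

### B.1. Noise and Drift

List the samples of each prompt–answer pair in order, with initial samples first. Each sample's intent is determined before its reward is drawn, so the centered rewards are martingale differences. Extend finite lists by zeros.

Let $\mathcal G$ be the event that, for every pair and all $0\le n'<n$ with $n\ge n_0$, the centered rewards numbered $n'+1,\dots,n$ have a sum of absolute value at most $R\sqrt{2(n-n')\ln n}$. The Azuma–Hoeffding inequality gives
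$$\mathbb P[\neg\mathcal G]\le K|A|\sum_{n\ge n_0}2n^{-3}\le1/n_0.$$
For deterministic rewards, $\mathcal G$ always holds. The rest of the proof is deterministic and assumes $\mathcal G$. In particular, all initial estimates are within $3\xi/2$ of the corresponding averages of scores.

**Prompts keep their own answers.** Every batch of samples at a sink includes its keeper, and $B/|I|=20$. The sink's own estimate therefore stays above 19, while its other estimates are below 13.

At a switch, call the smaller of its two own estimates the *bar*. Only a maximal estimate is ever updated, so the bar never increases (compare the prevailing charge in [17]). Its *nominal value* is 10, or $(B+2)/3$ for `out`. All other estimates at a switch are below 7. The induction below keeps each bar within $2\xi$ of its nominal value, so these other answers are never deployed.

**Balances.** A *use* of an answer is a round in which it receives samples, and its *count* is its number of samples so far. Relative to a level $\theta$, its *balance* is the sum of $(\text{reward}-\theta)$ over its samples. The *drift* of a use is the sum of $(\text{mean}-\theta)$ over the intents present. The *surplus* $s_p$ is the balance of the deployed answer relative to the current bar. A full tank's surplus represents the amount it holds.

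Over $k$ consecutive uses starting from count $N$, a balance changes by the sum of the drifts, up to an error of
$$O\big(\sqrt{k\log(N+k)}\big)\ \le\ \kappa k/200+O(\log N).\tag{1}$$

Suppose $\theta$ is within $2\xi$ of the nominal bar. Waiting workers and perturbations together affect a drift by at most $(20\kappa+3\xi)|I|\le\nu/10$. The best responses in A.2 give the following drifts.

| Answer in use | Drift |
|---|---|
| Full tank, as source | $-\kappa\pm3\xi$ |
| Full tank, as target | $g\kappa\pm3\xi$ |
| At `out`, no workers working | between $B/2$ and $qB$ |
| At `out`, workers working | at most $-2qB$ |
| $\texttt{prize}^1$ | at least $1$ |
| At a clock bit, worker working | $-\nu\pm\nu/10$ |
| Any other, worker working | $-2\pm\nu/10$ |
| Any other, no worker working | $1\pm\nu/10$ |

For the fourth row, each of the $12q$ workers contributes at most $-B/4$.

Now sum over the past, including the initial data. At any time $t$ before a halting assignment takes effect,
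$$s_p\le17\kappa t\ \text{ for a full tank},\qquad s_{\texttt{out}}\le1.1qBt,\qquad s_p\le1.1t\ \text{ otherwise}.\tag{2}$$

### B.2. A Single Switch

**Lemma 7** *At the start of an interval, let a switch deploy answer $b$ with surplus $s>0$, and let $c$ be its other answer. Let $N_b,N_c$ be their counts and $\theta$ the bar at that moment. Measure balances and drifts relative to $\theta$, and put $h=(\log N_c)/N_c$.*

*(Holding) If all uses of $b$ have drift at least $\kappa/2$, and $s$ exceeds a suitable constant times $\log N_b$, then $b$ stays deployed.*

*(Flipping) Suppose all uses of $b$ have drift at most $-D\le-\kappa/2$, and all uses of $c$ have drift at least $\kappa/2$. Then, throughout the interval:*

1. *The bar falls by $O(h+1/N_b)$ in total.*
2. *After $O(\log N_c)$ uses, $c$ has positive balance and stays deployed. We then call it* locked.
3. *Answer $b$ stays deployed until its balance first becomes nonpositive. Just before its $(k+1)$-th use, its balance is at least $-O(h)(N_b+k)$.*
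4. *Answer $b$ is used at most $1.02s/D+O(\log N_b+hN_b)$ times.*

**Proof** For holding, (1) keeps the balance of $b$ positive, while the estimate of $c$ stays at $\theta$.

For flipping, (1) shows that after $k$ uses the balance of $c$ is at least $0.49\kappa k-O(\log N_c)$. Its estimate is therefore always at least $\theta-O(h)$. Answer $b$ is used only when its estimate is at least that of $c$, and one use moves this estimate by $O(1/N_b)$. This proves (1) of the lemma and the second half of part 3. The first half of part 3 holds because $c$ has estimate $\theta$ until it is used.

Whenever $c$ is deployed, the estimate of $b$ is the current bar, which is at most $\theta$. After $O(\log N_c)$ uses the balance of $c$ is permanently positive, so $c$ remains strictly best. This proves part 2.

Finally, a $(k+1)$-th use of $b$ requires
$$s-0.99Dk+O(\log N_b)\ge-O(h)(N_b+k).$$
Since $h\to0$ as $n_0\to\infty$, part 4 follows. ■

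### B.3. A Single Instruction

We construct times $t_0<t_1<\cdots$ such that *phase* $j$, from $t_j$ to $t_{j+1}$, executes instruction $j$ of the ideal run. Put
$$\ell_j=\sqrt{n_0}\;2^{j/(3P)},\qquad\lambda_j=\log n_0+j\log(300q),\qquad\delta_j=\sqrt{\lambda_j/\ell_j}.$$
Note that $\sum_j\delta_j\to0$ as $n_0\to\infty$.

Call $t_j$ *ready* if the following hold.

- **(R1)** The clock is in state $j$. Latches and tanks have the values they have before instruction $j$ of the ideal run.
- **(R2)** Each full tank has surplus at least $\ell_j$. If instruction $j$ is line 6, the tank that survives in the ideal run has at least 1.8 times the surplus of the other.
- **(R3)** Every other switch has surplus at least $t_j/2$, except that the clock bit flipped last is only required to be locked.
- **(R4)** Every bar is within $2\xi$ of its nominal value.

The initial estimates make $t_0$ ready.

**Lemma 8** *Suppose $t_0,\dots,t_j$ are ready and the earlier phases satisfy this lemma. Suppose instruction $j$ is not a halting assignment whose guard holds. Then (R1), (R3) and (R4) hold at some $t_{j+1}\in[80qt_j,\,300qt_j]$, and:*

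- *(a) An assignment is complete by time $3t_j$. A latch or tank whose value the instruction does not change keeps that value throughout the phase.*
- *(b) If a pour with one source $X$ takes effect, each target $Y$ satisfies*
$$s_Y(t_{j+1})=\frac{\mu_Y-\theta_Y}{\theta_X-\mu_X}\,s_X(t_j)\,\big(1+O(\delta_j)\big).\tag{3}$$
*Here $\mu_X,\mu_Y$ are the true means of this instruction's draining and filling workers at their jobs, and $\theta_X,\theta_Y$ are the bars at $t_j$. The survivor of line 6 keeps at least a third of its surplus. Full tanks not involved keep theirs up to a factor $1+O(\delta_j)$.*
- *(c) For every $i\le j$, each tank's bar falls by $O(\ell_i^{-1/2})$ between $t_i$ and $t_{j+1}$.*

**Proof**

*Step 1: Counts.* All counts at time $t_j$ are $O(t_j)$, and $\log t_j\le\lambda_j$. An answer with surplus $s$ has count at least $s/R$.

Within any $2P$ consecutive phases, each answer of each tank and clock bit is deployed at some $t_i$ with the surplus guaranteed by (R2) or (R3). All counts start at $n_0$ or more, and $t_{i+1}\le300qt_i$. Hence, at time $t_j$,
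$$\text{clock answers and answers }X^0\text{ have count }\Omega(t_j),\qquad\text{answers }X^1\text{ have count }\Omega(\ell_j),\tag{4}$$
where $X$ ranges over tanks.

*Step 2: The clock and the idle switches.* The clock bit due to flip has surplus in $[t_j/2,\,1.1t_j]$ and drift in $[-1.1\nu,-0.9\nu]$. By (1), it first changes value after between $90qt_j$ and $250qt_j$ rounds. Steps 2–4 concern the time before this change.

Consider any other switch on which the instruction does not act. If it is a full tank, it is unused. Otherwise it has positive drift, and it keeps its value by holding or because it is locked. In particular, the truth of $\Gamma_j$ is constant. If $\Gamma_j$ fails, or if an assigned latch already has the assigned value, this argument covers all latches and tanks.

*Step 3: Assignments.* If a latch must change, the flipping case of Lemma 7 applies. By (2) and part 4, its old answer is used at most $t_j$ times. The latch is used in every round, so its new answer is locked by time $3t_j$.

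*Step 4: Pours.* The flipping hypotheses hold for every source and target. For a source $X$, let $d_X=\theta_X-\mu_X$. Let $X_*$ minimize $s_X/d_X$, and call the minimum $W_*$. By (R2), $W_*=\Omega(\ell_j)$, and $X_*$ is the source that empties in the ideal run.

The uses of $X_*^1$ are exactly the working rounds. By (2) and part 4 of Lemma 7, there are at most $18t_j$ of them. By (4) and part 3, the balance of $X_*^1$ is at least $-O(\lambda_j)$ before each. So (1) bounds their number $W$ by $W_*+O(\sqrt{W_*\lambda_j})$.

A second source has $s_X/d_X\ge1.7W_*$. It therefore stays full and keeps at least $0.4$ of its surplus.

In a non-working round, either a target or $X_*$ has value 0. As in Step 3, each target has value 0 in at most $t_j$ rounds. After $O(\lambda_j)$ rounds with value 0, $X_*$ is locked. Hence $X_*$ is locked at 0 by time $22t_j$, and no working round follows.

For this to happen, the balance of $X_*^1$ must have reached zero or less. By (1), that takes at least $W_*-O(\sqrt{W_*\lambda_j})$ working rounds. Thus
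$$W=W_*\big(1+O(\delta_j)\big).$$
In particular, every target is locked at 1.

Let $N$ be the count of a target's answer $Y^1$ at time $t_j$, and let $\Delta$ be the fall of its bar. The new surplus of $Y$ is
$$W(\mu_Y-\theta_Y)\pm O\big(\sqrt{W\lambda_j}\big)+(N+W)\Delta.$$
By (4) and part 1 of Lemma 7, $\Delta=O\big((\log N)/N+1/t_j\big)$. Hence $N\Delta=O(\lambda_j)$ and $\Delta=O(\lambda_j/\ell_j)$. This gives the value in (3).

*Step 5: The clock advances.* When the clock bit first changes, its old answer has nonpositive balance. The bit may change back and forth, but the flipping hypotheses hold for it in both clock states $j$ and $j+1$.

By (4), (1) and part 3 of Lemma 7, the old answer is used only $O(\lambda_j)$ more times. The new answer is locked after $O(\lambda_j)$ uses. Let $t_{j+1}$ be that moment. It lies in the stated range.

When this transition begins, every full tank has surplus $\Omega(\ell_j)$. Every remaining switch, other than the changing bit, had positive balance at time $22t_j$ and drift at least $0.9$ in every round since. Its surplus is therefore at least $0.8$ times the current time.

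One round changes a balance by $O(1)$. So no other switch changes value during these $O(\lambda_j)$ rounds, and surpluses move by only $O(\lambda_j)$. This proves (R1), (R3), (a) and (b).

*Step 6: Bars.* A bar falls only in a phase in which its switch flips. Suppose the switch's previous flip was in phase $i$. Its incoming answer was deployed at $t_i$, and its outgoing answer is deployed at the start of the current phase. By (R2) and (R3), both counts are at least $\ell_i/R$.

By part 1 of Lemma 7, the bar falls by at most $\ell_i^{-1/2}$. For a first flip the bound is $\ell_0^{-1/2}$. The total fall is thus at most $2\sum_i\ell_i^{-1/2}\le\xi/2$, which proves (R4). Every tank flips in every pass, so summing the geometric tail proves (c). ■

### B.4. The Counters Stay Correct

**Lemma 9** *Under the hypotheses of Lemma 8, (R2) also holds at $t_{j+1}$.*

**Proof** For each target of each pour in the loop, define its *true gain* as the fraction in (3), evaluated with the bars at time $t_{j+1}$. By (R4), it is within a factor $\exp(\pm10^{-4}4^{-x})$ of the gain in the ideal run.

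By Lemma 8(c), formula (3) holds in every phase $i\le j$ with these same true gains, still with relative error $O(\delta_i)$. For large $n_0$, the errors of all phases together change the logarithm of any item, or any copy in $E$ or $F$, by at most $0.001$. This bound is uniform in $j$.

Let $\gamma_1,\dots,\gamma_5$ be the true gains of lines 1–5 into the tanks $Q_1,\dots,Q_4$. Put
$$\Lambda=\gamma_1\gamma_2\gamma_3\gamma_4,\qquad\beta=\gamma_5/\gamma_4.$$
Both exceed $3.99$. Since $x4^{-x}\le1/4$, we also have $\beta^x=4^x\exp(\pm10^{-4})$.

The initial surpluses of items $0,1,2$ are $\kappa4^{-x}n_0$ times $4^x,1,1$, each within a factor $\exp(\pm10^{-4})$. Every item passes through the same instructions in each lap, apart from its boosts. So if $k$ laps are complete, item $r$ began the current lap with surplus
$$\kappa\,4^{-x}n_0\,\Lambda^k\beta^{e_r}\exp(\pm0.002).$$
Within the current lap, each item or copy goes through at most five pours. Using the ideal gains for these pours keeps the total error within $\exp(\pm0.01)$.

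In the first two passes of the lap, the ratio before line 6 is therefore
$$s_E/s_F=\tfrac12\,\beta^{v}\exp(\pm0.02),\qquad v=v_1\text{ and }v=v_2\text{ respectively}.$$
This is below $0.52$ if $v=0$, and above $1.9$ if $v\ge1$. In the third pass the ratio is below $1/7$. This proves the comparison in (R2).

Finally, every full tank, including a survivor of line 6, has surplus at least $\kappa4^{-x}n_03^k/4$. For large $n_0$ this exceeds $\sqrt{n_0}\,2^{k+1}\ge\ell_{j+1}$. ■

### B.5. Proof of Theorem 2

By Lemmas 8 and 9 and induction, on $\mathcal G$ the dynamics follow the ideal run, either forever or until a halting assignment whose guard holds.

*Part (a).* The intents other than the customer together receive at most $2B+13|I|\le3B-1$. Hence $u^*\le(q+3)B$. Utility is at least $qB$ when `out` = 1, and at most $4B$ when `out` = 0. The customer starts at `out`, which initially has value 1, so $u_0\ge qB$. Since $q\ge5/\varepsilon$, this proves (a). It also shows that every round matches the value of `out`.

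*Part (b).* If $M$ accepts, some ready time $t_j$ has `out` = 1 and begins the assignment `prize` := 1. In rounds with `prize` = 1, the only other switch in use is `out`. In all other rounds, Step 2 of Lemma 8 applies. As in Step 3, `prize` is locked at 1 by time $3t_j$, before the clock can advance.

From then on, `prize` and `out` have positive drift and all other switches are unused. By Lemma 7 the answer policy never changes again. Every intent now receives its favorite answer: residents and workers at `prize`, the customer at `out`, and anchors and keepers at the sinks. Utility is therefore $u^*$.

*Part (c).* If $M$ rejects, then in the same way `run` is locked at 0 by time $3t_j$, with `out` = 0. The clock bit being drained still has surplus at least $t_j/4$. The guards of all clock workers now fail, so every switch is unused or has positive drift. By Lemma 7 the answer policy never changes again, and every later round is low.

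*Part (d).* If $M$ never halts, there are infinitely many phases, and a clock bit flips in each.

*Part (e).* Let $T_k$ be the number of rounds played by the end of the sixth pass of step $k$. Each phase multiplies time by at least $80q$, so $T_k\ge2^k$.

If step $k$ leaves the display unchanged, then `out` is constant on $(T_{k-1},T_k]$ by Lemma 8(a). All these rounds match, and the matching fraction does not decrease. Otherwise `out` changes in some phase $j$ and has its new value from time $3t_j$ on. Since $T_k\ge t_{j+1}-n_0\ge79qt_j$, the fraction of non-matching rounds is at most $3/(79q)\le\varepsilon$. ■
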